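# Semiparametric Contextual Bandits with Imperfect Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In semiparametric contextual bandits, rewards are linear in $d$-dimensional action features up to an adversarial confounder. Krishnamurthy, Wu, and Syrgkanis showed that perfect randomization yields $\tilde O(d\sqrt T)$ regret over $T$ rounds, while deterministic algorithms suffer linear regret. We determine what lies between these extremes. Suppose that the true odds of the actions, given the confounder, may differ from the intended odds by a factor $\Gamma>1$. With $K$ actions, and with confounder plus noise bounded by $B$, the minimax regret is
$$(1+o(1))\,\frac{m}{m+1}\cdot\frac{BT\log\Gamma}{\log T},\qquad m=\min\{d,K-1\}.$$
Thus every fixed imperfection rules out regret $T^{1-c}$, yet none rules out learning. With unrestricted action sets, sublinear regret is possible up to dimension roughly $\log^3T$ and no further. We also give a polynomial-time algorithm with the optimal dependence on $T$. The algorithms rest on an exponentially tilted version of the orthogonalized moment equation.

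## 1 Introduction

In adaptive clinical trials, mobile health, and online personalization, the effect of a decision is often much simpler than the baseline to which it is added. The semiparametric bandit model (Greenewald et al., 2017; Krishnamurthy et al., 2018) reflects this by making treatment effects linear and leaving the baseline to an adversary. Krishnamurthy et al. proved that the adversary costs essentially nothing: their algorithm BOSE has the $\tilde O(d\sqrt T)$ regret of an ordinary linear bandit.

This protection comes entirely from randomization. Their estimator can ignore the confounder because the propensities are known exactly, and they show that every deterministic algorithm fails. Deployed randomization can fall between the two cases. A recruiter who guesses the next assignment slightly better than chance can choose whom to enroll (Blackwell and Hodges, 1957), and a physical source of randomness can be biased by the conditions that also move the rewards. So we ask:

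> *How much of the robustness to confounding survives when the propensities are only approximately right?*

One might expect the rate to degrade gracefully. One might also expect linear regret, since the estimator acquires a constant bias. Neither happens. If the odds can be wrong by a fixed factor, however close to one or however large, the minimax regret is of order $T/\log T$. We find its leading constant for every dimension and number of actions.

We also find the cost of large action sets. The horizon needed to learn grows from polynomial in $d$ to $\exp(\tilde\Theta(d^{1/3}))$. Retaining the $\tilde O(d\sqrt T)$ guarantee requires odds that are correct to relative error about $\sqrt{d/T}$. The lower bounds hold with fixed features, and with action frequencies that match the intended ones exactly. The upper bounds hold against adaptive contexts and confounders. Section 3 states these results.

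The main technical observation is that exponentiating the reward amplifies the treatment effect but leaves the error in the odds unchanged. The price is an exponential loss in effective sample size, which caps the amplification at about $\log T$. To use this with adversarial contexts, we let candidate parameters bet against each other in such a way that a disagreeing pair loses weight on every outcome. The factor $m/(m+1)$ then comes from Helly's theorem.

## 2 Preliminaries

In round $t\in[T]$ the learner sees a context $x_t=\{z_{t,a}\}_{a\in[K]}\subset\mathbb R^d$, where $K\ge2$. An algorithm maps the observed history and $x_t$ to a distribution $\pi_t$ on $[K]$, the *intended propensities*. An action $a_t$ is drawn, and the learner observes $a_t$ and
$$r_t=\langle\theta,z_{t,a_t}\rangle+g_t .$$
The *baseline* $g_t$ is the sum of the confounder $f_t(x_t)$ and the noise $\xi_t$ of Krishnamurthy et al. (2018). The regret is
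$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t(\theta),\qquad \Delta_t(\vartheta)=\max_a\langle\vartheta,z_{t,a}-z_{t,a_t}\rangle .$$

**Assumption 1 (Environment).** An adaptive, possibly randomized adversary who knows $\theta$ and the algorithm generates $x_t$ and $g_t$ before $a_t$ is drawn.

**Assumption 2 (Boundedness).** $\|\theta\|_2\le1$, $\|z_{t,a}\|_2\le1$, and $|g_t|\le B$.

Let $\mathcal F_t$ contain everything generated before $a_t$, including $g_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 3 (Imperfect randomization).** $\mathbb P(a_t=a\mid\mathcal F_t)\propto\pi_t(a)q_t(a)$, where the adversary chooses the unobserved, $\mathcal F_t$-measurable weights $q_t(a)\in[1,\Gamma]$.

The learner knows $T$, $B$, and $\Gamma$. Let $R_T^\star$ be the minimax expected regret, and put
$$\gamma=\log\Gamma,\qquad \varepsilon_T=\frac{B\gamma}{\log T},\qquad m=\min\{d,K-1\}.$$
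At $\Gamma=1$, the model of Krishnamurthy et al. contains the case $B=1$ and is contained in the case $B=2$.

All our bounds also hold in two other models of imperfection.

* *Leakage.* The learner's coins are perfect, but the baseline is selected using a weak signal of the action. Its conditional laws $Q_a$ given $a_t=a$ satisfy $Q_a\le\Gamma Q_{a'}$ for all $a,a'$. By Bayes' rule this is a special case of Assumption 3. Our hard instances have this form.
* *Biased bits.* The learner reads finitely many bits per round, each with conditional odds in $[1/\Gamma,\Gamma]$ set by the adversary (Santha and Vazirani, 1986). The adversary sees the bits of earlier rounds. Our algorithms use at most one bit per round. Conversely, reweighting the uniform law on bit strings by factors in $[1,\Gamma]$ gives an admissible source (Reingold et al., 2004), so the hard instances can be simulated.

**Related work.** Later work on semiparametric bandits includes Thompson sampling (Kim and Paik, 2019), $\tilde O(\sqrt{dT\log K})$ regret for fixed actions (Kim et al., 2025), and nearly optimal best-arm identification (Kim, 2026). All of it uses exact propensities. So does the reduction to dueling bandits of Kirschner and Krause (2021), from which we borrow randomization between two actions. Bandits with noncompliance (e.g., Della Penna, 2026) allow confounded treatments but keep an exactly randomized instrument, which we lack.

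For two actions, Assumption 3 is an online form of the sensitivity model of Tan (2006), a relative of that of Rosenbaum (1987). Offline policy learning in this model optimizes against a set of effects that need not shrink with the sample size (Kallus and Zhou, 2018). It is known that the tails of the outcome can identify an additive effect despite hidden bias. See Howard and Pimentel (2021) on infinite design sensitivity, and D'Haultfœuille and Maurel (2013) on identification at infinity. These are the closest antecedents of our tilting argument. To our knowledge, no sublinear regret bound was known under Assumption 3.

Our lower bounds use the Laplace mechanism (Dwork et al., 2006) and the nearly orthogonal instances from misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). The first algorithm favors candidates that predict high regret, in the spirit of Zhang (2022). The second combines the online Newton step (Hazan et al., 2007) with the width threshold used in ellipsoid methods for pricing (Cohen et al., 2020).

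## 3 Algorithms and Results

### 3.1 A Lower Bound

We begin with a non-asymptotic limit on all algorithms.

**Proposition 1.** *Let $\Gamma>1$, $\delta\in(0,1)$, and $\varepsilon(\delta)=B\gamma/\log(\Gamma T/\delta)$.*

*(i) For all $d$, $K$, and $T$,*
$$R_T^\star\ge(1-\delta)\,\frac m{m+1}\,T\min\{1,\varepsilon(\delta)\}.$$

*(ii) If $K\ge2T$ and $d\ge16\log(2T)$, then*
$$R_T^\star\ge\frac T8\min\left\{1,\ \frac{\varepsilon(1/2)}4\sqrt{\frac d{\log(2T)}}\right\}.$$

The proof is in Appendix A. A small shift changes a Laplace density by a bounded factor, so the adversary can correlate the baseline with the action just enough to cancel the treatment effect. The cancellation fails only when the baseline reaches $\pm B$. With $B=1$ and $K=2$, letting $\Gamma\to\infty$ and then $\delta\to0$ gives $T/2$. This is the bound of Krishnamurthy et al. for deterministic algorithms.

### 3.2 The Algorithms

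In each round, both algorithms either play deterministically or hold a *duel* between two actions $a,b$, meaning that $\pi_t$ is uniform on $\{a,b\}$. In a duel we write $u=(z_{t,a}-z_{t,b})/2$, and we set $s=1$ if $a_t=a$ and $s=-1$ otherwise. Assumption 3 says that $\mathbb P(s=\pm1\mid\mathcal F_t)\propto e^{\pm\beta}$ for some $|\beta|\le\gamma/2$.

**Parameter estimation.** The residual of a candidate $\vartheta$ has the form
$$y=r_t-\langle\vartheta,z_{t,a_t}\rangle=y_0+sh,\qquad h=\langle\theta-\vartheta,u\rangle,$$
where $y_0$ is $\mathcal F_t$-measurable. Orthogonalized regression uses the moment $\mathbb E_t[sy]=h+y_0\tanh\beta$. When $h$ is small, the adversary controls its sign. We use instead
$$\mathbb E_t[se^{\lambda y}]=\tanh(\lambda h+\beta)\,\mathbb E_t[e^{\lambda y}],\qquad\lambda\in\mathbb R,\tag{1}$$
which follows by summing over the two values of $s$. The baseline now affects only a positive factor. For $\lambda>0$, the moment has the sign of $h$ whenever $\lambda|h|>\gamma/2$.

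The first algorithm turns (1) into a bet. It takes inputs $\lambda,\alpha>0$ and $\kappa\in(0,1)$, and sets
$$B'=B+\frac1T,\qquad \epsilon=\frac{\gamma+2\alpha}{\lambda}+\frac2T,\qquad \tau=\tanh\alpha,$$
$$\nu=\frac\tau{20\Gamma},\qquad \zeta=\frac{\nu\tau}{2\cosh(\lambda B')},\qquad \eta=\frac{\zeta\kappa}2 .$$
A duel *separates* the pair $(\vartheta,\vartheta')$ if $|\langle\vartheta-\vartheta',u\rangle|>\epsilon$. For such a pair, let $\sigma$ be the sign of $\langle\vartheta-\vartheta',u\rangle$. Let $y_\vartheta,y_{\vartheta'}$ be the two residuals, and let $y$ be their average. The penalty of $\vartheta$ against $\vartheta'$ is
$$\ell(\vartheta,\vartheta')=\begin{cases}\nu\,\dfrac{\frac\tau2\cosh(\lambda y)-\sigma s\sinh(\lambda y)}{\cosh(\lambda B')}&\text{if }|y|\le B',\\[2mm] 1/2&\text{if }|y|>B'\text{ and }|y_\vartheta|>B',\\ -1/4&\text{otherwise.}\end{cases}\tag{2}$$
Pairs that are not separated have penalty zero.

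**Action selection.** The algorithm holds a duel when one separates enough pairs of candidates. Otherwise it plays greedily and raises the weight of the candidates under which its choice was poor. This lets it hedge over time without using the coin.

> **Algorithm 1 (Tilted betting).** Let $\Theta$ be a $1/T$-net of the unit ball, contained in the ball, with $|\Theta|\le(3T)^d$. Set $w_1\equiv1$ on $\Theta$. In round $t$, let $p_t$ be the distribution proportional to $w_t$.
>
> 1. If some duel separates a set of pairs of $p_t\otimes p_t$-mass greater than $\kappa$, hold it and set
> $$w_{t+1}(\vartheta)=w_t(\vartheta)\Big(1-\sum_{\vartheta'}p_t(\vartheta')\,\ell(\vartheta,\vartheta')\Big).$$
> 2. Otherwise the round is *greedy*. Play a best action for the mean of $p_t$, and set $w_{t+1}(\vartheta)=w_t(\vartheta)(1+\eta\Delta_t(\vartheta))$.

Algorithm 1 takes time exponential in $d$. The second algorithm replaces the net by an ellipsoid. Write $\|v\|_A^2=v^\top Av$.

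> **Algorithm 2 (Tilted Newton step).** The inputs are $\Lambda\ge1$ and $\delta\in(0,1)$. Set $\bar B=B+2$, $\lambda=\Lambda/\bar B$, $k=2\log(T/\delta)$, $\hat\theta=0$, and $A=I/2$. In round $t$:
>
> 1. Let $a$ maximize $\langle\hat\theta,z_{t,a}\rangle$. Let $b$ maximize $\langle\hat\theta,z_{t,b}-z_{t,a}\rangle+\|z_{t,b}-z_{t,a}\|_{A^{-1}}$. Put $u=(z_{t,a}-z_{t,b})/2$ and $\omega=\|u\|_{A^{-1}}$.
> 2. If $\lambda\omega\le8\sqrt d\,\gamma+64d\gamma^2$, play $a$ and make no update.
> 3. Otherwise hold the duel between $a$ and $b$. Let $y$ be the residual of $\hat\theta$, and set
> $$c=\min\{1,\lambda\omega\},\quad G=\frac{c\,e^{\lambda(y-\bar B)}}{64(d+k)},\quad \mu=\frac{cG}2,\quad v=\frac u\omega,\quad A_+=A+\mu vv^\top.$$
> Replace $\hat\theta$ by the $\|\cdot\|_{A_+}$-projection of $\hat\theta+sGA_+^{-1}v$ onto the unit ball. Replace $A$ by $e^{-\mu/(4d)}A_+$.

### 3.3 The Main Results

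Algorithm 1 matches Proposition 1(i), including its constant.

**Theorem 2.** *Fix $\Gamma>1$. Let $d,K,B$ be fixed, or more generally let $\log(dK)=o(\log T)$, $B=\Omega(1)$, and $B=o(\log T)$. Then, as $T\to\infty$,*
$$R_T^\star=(1+o(1))\,\frac m{m+1}\,\varepsilon_TT .$$

With many actions, the dimension matters much more.

**Theorem 3.** *There are universal constants $c_1,c_2>0$ such that the following holds. Fix $\Gamma>1$ and $B>0$, and let $T\ge T_0(\Gamma,B)$. For all $d\ge1$ and $K\ge2T$, with $D=2+d/\log T$,*
$$c_1T\min\{1,\varepsilon_T\sqrt D\}\le R_T^\star\le c_2T\varepsilon_T\sqrt{D\log D}.$$
*The upper bound holds for every $K$.*

So for unrestricted action sets, sublinear regret requires $d=o(\log^3T)$, and it is attainable when $d=o(\log^3T/\log\log T)$. The last result concerns the efficient algorithm.

**Theorem 4.** *For all $\Gamma\ge1$ and all $K$, with probability at least $1-\delta$, Algorithm 2 satisfies*
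$$\mathrm{Reg}(T)\le\frac{16\bar B(\sqrt d\,\gamma+8d\gamma^2)\,T}{\Lambda}+96\bar Be^{\Lambda}\sqrt{Td\,\big(d+2\log(T/\delta)\big)\log(1+\Lambda^2T)} .$$

Taking $\Lambda=\max\{1,\frac14\log T\}$ gives the optimal order $T/\log T$ for fixed $d,B,\Gamma$.

**Comparison with Krishnamurthy et al. (2018).** Let $B$ be constant and $\gamma\le1$. With $\Lambda=1$, Theorem 4 gives their $\tilde O(d\sqrt T)$ bound plus $O(T\min\{1,\sqrt d\,\gamma\})$. By Proposition 1, the extra term is necessary up to logarithms for unrestricted action sets. Their guarantee therefore extends to $\gamma\approx\sqrt{d/T}$ and no further. For fixed $\Gamma>1$, no algorithm has regret $O(T^{1-c})$ for any $c>0$, even with $d=1$ and $K=2$.

**Comparison with misspecified linear bandits.** Leakage moves the conditional mean of the reward by $O(B\gamma)$. Guarantees for misspecification of this size (Lattimore et al., 2020; Foster et al., 2020) contain a term linear in $T$. Our bounds avoid that term by using the whole distribution of the reward.

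**Comparison with doubly robust estimation.** After subtracting a prediction of the baseline, $B$ becomes the worst-case prediction error. Doubly robust estimators have bias of order $B\gamma$, the product of the two nuisance errors. Theorem 2 shows that the average regret can be smaller than this product by a factor of order $\log T$, and by no more.

## 4 Proof Sketch

We first treat Algorithm 1 with two actions and then describe what the general case needs. The appendices contain every remaining step. Fix $\theta^\circ\in\Theta$ with $\|\theta-\theta^\circ\|_2\le1/T$. The first two lemmas hold for every $K$.

The first says that a separated pair always loses in total, while $\theta^\circ$ does not lose on average.

**Lemma 5.** *In every duel, $|\ell|\le1/2$, and:*

*(a) $\ell(\vartheta,\vartheta')+\ell(\vartheta',\vartheta)\ge2\zeta$ for every separated pair and every outcome;*

*(b) $\mathbb E_t\log(1-\ell(\theta^\circ,\vartheta'))\ge0$ for every $\vartheta'\in\Theta$.*

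*Proof.* Let $W=\cosh(\lambda y)/\cosh(\lambda B')$. When $|y|\le B'$, we have $W\le1$ and $|\ell|\le\frac32\nu W$. Hence $|\ell|\le1/2$ in all cases.

(a) Swapping the pair preserves $y$ and flips $\sigma$. If $|y|\le B'$, the sum is $\nu\tau W\ge2\zeta$. Otherwise one of the residuals exceeds $B'$ in absolute value, and the sum is at least $1/4\ge2\zeta$.

(b) We may assume that the pair is separated. Then $y=y_0+sh$ with $h=\langle\theta-(\theta^\circ+\vartheta')/2,u\rangle$, so
$$\lambda\sigma h\ge\lambda(\epsilon/2-1/T)=\gamma/2+\alpha .$$
Applying (1) at $\lambda$ and at $-\lambda$ gives
$$\mathbb E_t[\sigma s\sinh(\lambda y)]\ge\tau\,\mathbb E_t[\cosh(\lambda y)].$$

Suppose that both values of $s$ give $|y|\le B'$. Then $\mathbb E_t\ell\le-\frac12\nu\tau\,\mathbb E_tW$ and $\ell^2\le3\nu^2W$. Since $\log(1-\ell)\ge-\ell-\ell^2$,
$$\mathbb E_t\log(1-\ell)\ge\nu(\tau/2-3\nu)\,\mathbb E_tW\ge0 .$$

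Suppose instead that some value of $s$ gives $|y|>B'$. That value has probability at least $1/(1+\Gamma)$. Since $|y_{\theta^\circ}|\le B'$ always holds, it yields $\log(1-\ell)=\log(5/4)>1/5$. The other value yields $\log(1-\ell)\ge-3\nu$. The expectation is therefore at least $(1/5-3\nu\Gamma)/(1+\Gamma)\ge0$. ∎

The second lemma reduces the regret to its weighted average in greedy rounds.

**Lemma 6.** *Let $\rho\ge0$, and suppose that $\sum_\vartheta p_t(\vartheta)\Delta_t(\vartheta)\le\rho$ in every greedy round. Then*
$$\mathbb E\,\mathrm{Reg}(T)\le\frac{\rho T+d\log(3T)/\eta}{1-\eta}+2 .$$

*Proof.* Let $Z_t=\sum_\vartheta w_t(\vartheta)$ and $\Psi_t=\log(w_t(\theta^\circ)/Z_t)$. Then $\Psi_1\ge-d\log(3T)$ and $\Psi_{T+1}\le0$. Note that $0\le\Delta_t\le2$ on the unit ball.

In a duel, Lemma 5(a) gives $Z_{t+1}\le(1-\zeta\kappa)Z_t\le e^{-2\eta}Z_t$. Lemma 5(b) and concavity of the logarithm give $\mathbb E_t\log w_{t+1}(\theta^\circ)\ge\log w_t(\theta^\circ)$. So $\Psi$ increases by at least $2\eta$ in conditional expectation.

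In a greedy round, $Z_{t+1}\le e^{\eta\rho}Z_t$ and $\log(1+\eta\Delta_t(\theta^\circ))\ge\eta(1-\eta)\Delta_t(\theta^\circ)$.

In both cases,
$$\mathbb E_t[\Psi_{t+1}-\Psi_t]\ge\eta(1-\eta)\,\mathbb E_t\Delta_t(\theta^\circ)-\eta\rho .$$
Sum over $t$ and use $\Delta_t(\theta)\le\Delta_t(\theta^\circ)+2/T$. ∎

It remains to find $\rho$. Fix a greedy round. Let $z(\vartheta)$ be the feature vector of a best action for $\vartheta$, with ties broken by index, and define
$$J(\vartheta,\vartheta')=\tfrac12\langle\vartheta-\vartheta',\,z(\vartheta)-z(\vartheta')\rangle\in[0,2].$$
Draw $\vartheta,\vartheta'$ independently from $p_t$. On average over $\vartheta$, the greedy action is at least as good as $z(\vartheta')$. By symmetry,
$$\sum_\vartheta p_t(\vartheta)\Delta_t(\vartheta)\le\mathbb E\langle\vartheta,z(\vartheta)-z(\vartheta')\rangle=\mathbb EJ.\tag{3}$$

With two actions, the two candidates choose the same action with probability at least $1/2$, and then $J=0$. Moreover, $J>\epsilon$ only for separated pairs, which have mass at most $\kappa$. So $\rho=\epsilon/2+2\kappa$ is valid. Since $1/\eta$ grows like $e^{\lambda B}$, Lemma 6 allows $\lambda$ to be almost $(\log T)/B$, which makes $\epsilon$ almost $\varepsilon_T$.

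**Extending to many actions.** The same argument gives a factor $1-1/K$, which is not sharp when $K>d+1$. Helly's theorem supplies the right factor.

**Lemma 7.** *The hypothesis of Lemma 6 holds with $\rho=\frac m{m+1}\epsilon+2K^2\sqrt\kappa$.*

When $K$ is very large, many candidates can disagree even though no single duel separates many of them. Such a configuration produces a low-rank matrix close to the identity, so we use the following result.

**Fact (Alon, 2009, Theorem 1.1).** *There is a universal $c_0>0$ with the following property. If a real $N\times N$ matrix has $|M_{ii}|\ge1/2$ for all $i$ and $|M_{ij}|\le1/L$ for all $i\ne j$, where $4<L\le2\sqrt N$, then its rank is at least $c_0L^2\log N/\log L$.*

**Lemma 8.** *If $4<L\le2\sqrt N$ and $c_0L^2\log N/\log L>d$, then the hypothesis of Lemma 6 holds with $\rho=L\epsilon+2N^2\kappa$.*

Appendix B proves these two lemmas and deduces Theorems 2 and 3. Appendix C proves Theorem 4.

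## 5 Discussion

The $\sqrt T$ rate for semiparametric bandits depends on nearly exact randomization. Learnability needs only that the error in the odds be bounded. The sublinear bounds do rely on an additive baseline with light tails. Conditionally sub-Gaussian baselines are $O(\sqrt{\log T})$ with probability $1-1/T$, so Theorem 2 gives regret $O(T/\sqrt{\log T})$ for them. With exponential tails, the construction in Appendix A needs no clipping and the regret is linear.

Three questions remain. Theorem 3 leaves a factor $\sqrt{\log D}$, inherited from the rank bound. We do not know whether the constant in Theorem 2 can be attained in polynomial time. Finally, both algorithms need an upper bound on $\Gamma$. Letting that bound grow slowly with $T$ in Theorem 4 gives sublinear regret for every finite $\Gamma$, but we have not determined the exact price of adaptation.

## A Proof of Proposition 1

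**Masking.** Write $\varepsilon=\varepsilon(\delta)$, and note that $\varepsilon<B$. Let $Y_1,\dots,Y_T$ be independent with density $\frac\lambda2e^{-\lambda|y|}$, where $\lambda=\gamma/\varepsilon$. Take any $\phi:[K]\to[-\varepsilon,\varepsilon]$ with $\max\phi-\min\phi\le\varepsilon$. Define the joint law of action and baseline by
$$a_t\sim\pi_t,\qquad g_t=\mathrm{clip}_{[-B,B]}\big(Y_t-\phi(a_t)\big),$$
with $Y_t$ independent of $a_t$ and of the past.

The densities of $Y_t-\phi(a)$ and $Y_t-\phi(a')$ have ratio at most $e^{\lambda\varepsilon}=\Gamma$. The clipped laws therefore satisfy $Q_a\le\Gamma Q_{a'}$. The adversary can realize this joint law by first drawing $g_t$ from $\sum_a\pi_t(a)Q_a$ and then taking $q_t(a)\propto(dQ_a/dQ_1)(g_t)$. So the environment is admissible.

Let $E$ be the event that $|Y_t|\le B-\varepsilon$ for all $t$. Then
$$\mathbb P(E^c)\le Te^{-\lambda(B-\varepsilon)}=\delta .$$
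On $E$ no clipping occurs. Hence $r_t=Y_t$ whenever $\phi(a_t)=\langle\theta,z_{t,a_t}\rangle$.

We couple all instances below by using the same $Y_t$ and the same uniform variables to sample from $\pi_t$. The *reference run* is the run in which the learner is always given the reward $Y_t$. In both parts the features are fixed, and they are repeated as needed to fill $K$ actions.

**Part (i).** Let the features be the unit vertices $v_0,\dots,v_m$ of a regular simplex, so that $\langle v_i,v_j\rangle=-1/m$ for $i\ne j$. Put $\Delta=\min\{1,\varepsilon\}$. Instance $i$ has $\theta=\frac m{m+1}\Delta v_i$ and $\phi(a)=\langle\theta,z_a\rangle$. Every vertex other than $v_i$ has gap $\Delta$, and $\phi$ meets the conditions above.

On $E$, every instance follows the reference run. Each action is suboptimal in $m$ of the $m+1$ instances, so on $E$ the regret averaged over $i$ is $\frac m{m+1}\Delta T$. Regret is nonnegative off $E$, and the claim follows.

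**Part (ii).** Take $\delta=1/2$, $N=2T$, and $\varrho=2\sqrt{(\log N)/d}\le1/2$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product exceeding $\varrho$ in absolute value with probability at most $2/N^2$. A union bound gives unit vectors $v_1,\dots,v_N$ with $|\langle v_i,v_j\rangle|\le\varrho$ for all $i\ne j$. Use these as the features.

Put $\Delta=\min\{1,\varepsilon/(2\varrho)\}$. Instance $i$ has $\theta=\Delta v_i$ and
$$\phi(a)=\langle\theta,z_a\rangle\,\mathbf 1\{z_a\ne v_i\}\in[-\varepsilon/2,\varepsilon/2].$$
The reference run leaves at least half of the vectors unplayed. If $v_i$ is one of them and $E$ holds, then instance $i$ follows the reference run, and its regret is at least $\Delta(1-\varrho)T\ge\Delta T/2$. Averaging over $i$ and using $\mathbb P(E)\ge1/2$ gives $\Delta T/8$. ∎

## B Proofs for the General Case

**Proof of Lemma 7.** Fix a greedy round. For each of the $\binom K2$ duels, let $l$ be the smallest number with $p_t(\langle\vartheta,u\rangle\le l)\ge\sqrt\kappa$. Let $l'$ be the largest number with $p_t(\langle\vartheta,u\rangle\ge l')\ge\sqrt\kappa$. If $l'-l>\epsilon$, the duel would separate mass at least $2\kappa$, so $l'-l\le\epsilon$.

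Discard each candidate that has $\langle\vartheta,u\rangle<l$ or $\langle\vartheta,u\rangle>l'$ for some duel. The discarded mass is at most $K^2\sqrt\kappa$. No duel separates two members of the remaining set $\mathcal C$.

Let $P$ be the convex hull of the current features, which has dimension at most $m$. For $\vartheta\in\mathcal C$, define the convex set
$$H_\vartheta=\Big\{z\in P:\ \langle\vartheta,z(\vartheta)-z\rangle\le\tfrac m{m+1}\epsilon\Big\}.$$
Take any $\vartheta_0,\dots,\vartheta_m\in\mathcal C$, with repetitions allowed, and let $M_{ij}=\langle\vartheta_i,z(\vartheta_i)-z(\vartheta_j)\rangle$. Then $M_{ii}=0$ and $M_{ij}+M_{ji}=2J(\vartheta_i,\vartheta_j)\le2\epsilon$. By the minimax theorem over probability vectors $p,p'\in\mathbb R^{m+1}$,
$$\min_{p'}\max_p\,p^\top Mp'=\max_p\min_{p'}\,p^\top Mp'\le\max_p\,p^\top Mp\le\epsilon\max_p\big(1-\|p\|_2^2\big)=\frac m{m+1}\epsilon .$$
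For a minimizing $p'$, the point $\sum_jp'_jz(\vartheta_j)$ lies in all of $H_{\vartheta_0},\dots,H_{\vartheta_m}$. By Helly's theorem, some $\bar z\in P$ lies in $H_\vartheta$ for every $\vartheta\in\mathcal C$.

For the mean of $p_t$, the greedy action is at least as good as $\bar z$. Each discarded candidate assigns regret at most $2$ to $\bar z$. Therefore
$$\sum_\vartheta p_t(\vartheta)\Delta_t(\vartheta)\le\sum_\vartheta p_t(\vartheta)\langle\vartheta,z(\vartheta)-\bar z\rangle\le\frac m{m+1}\epsilon+2K^2\sqrt\kappa .\qquad∎$$

**Proof of Lemma 8.** Fix a greedy round, and let $\varpi$ be the $p_t\otimes p_t$-mass of $\{J>L\epsilon\}$. By (3), it suffices to show that $\varpi<N^2\kappa$. Suppose otherwise.

Draw $N$ independent pairs $(\vartheta_i,\vartheta_i')$ from $p_t\otimes p_t$ conditioned on $J>L\epsilon$. Set
$$u_i=\tfrac12\big(z(\vartheta_i)-z(\vartheta_i')\big),\qquad M_{ij}=\frac{\langle\vartheta_j-\vartheta_j',u_i\rangle}{L\epsilon}.$$
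Then $M$ has rank at most $d$, and $M_{ii}>1$.

For $i\ne j$, the event $|M_{ij}|>1/L$ says that the duel with vector $u_i$ separates the $j$th pair. The round is greedy and that pair is independent of $u_i$, so this event has probability at most $\kappa/\varpi\le N^{-2}$. By a union bound over the $N(N-1)$ entries, some realization has $|M_{ij}|\le1/L$ for all $i\ne j$. The Fact then gives $\operatorname{rank}M>d$, a contradiction. ∎

**Proof of Theorem 2.** For the lower bound, apply Proposition 1(i) with $\delta=1/\log T$. Then $\varepsilon(\delta)=(1+o(1))\varepsilon_T$, which tends to zero.

For the upper bound, fix $\alpha\in(0,1)$ and run Algorithm 1 with
$$\lambda=\frac{(1-\alpha)\log T}{B'},\qquad\kappa=(K\log T)^{-4}.$$
Then $\cosh(\lambda B')\le T^{1-\alpha}$, so $d\log(3T)/\eta\le T^{1-\alpha+o(1)}$. Also $\eta\to0$ and $2K^2\sqrt\kappa=2/\log^2T$. Lemmas 6 and 7 give
$$R_T^\star\le(1+o(1))\,\frac m{m+1}\cdot\frac{\gamma+2\alpha}{1-\alpha}\cdot\frac{BT}{\log T}.$$
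Since $\alpha$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** For $T\ge2\Gamma$ we have $\varepsilon(1/2)\ge\varepsilon_T/2$. If $d\ge16\log(2T)$, the lower bound follows from Proposition 1(ii). Otherwise $D\le34$, and it follows from Proposition 1(i).

For the upper bound, we may assume $d\le\log^4T$, since otherwise the claimed bound exceeds $2T$ for large $T$. Take
$$\alpha=\frac\gamma2,\quad\lambda=\frac{\log T}{4B'},\quad\kappa=T^{-1/4},\quad N=\lceil T^{1/16}\rceil,\quad L=C\sqrt{D\log D},$$
where $C\ge4$ is a universal constant. Then $4<L\le2\sqrt N$ for large $T$. Since $L\le CD$ and $D\ge2$,
$$\frac{L^2}{\log L}\ge\frac{C^2D}{1+\log_2C}.$$
Also $D\log N>d/16$. So the conditions of Lemma 8 hold once $C$ is large enough.

For large $T$ we have $\epsilon\le9\varepsilon_T$. The remaining terms in Lemma 6 are $2N^2\kappa T=O(T^{7/8})$ and $d\log(3T)/\eta=O_\Gamma(\sqrt T\log^5T)$. Both are $o(\varepsilon_TT)$, so $R_T^\star\le10L\varepsilon_TT$ for large $T$. ∎

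## C Proof of Theorem 4

Let $\Phi_t=\|\theta-\hat\theta\|_A^2$ at the start of round $t$, so that $\Phi_1\le1/2$. We first show that $\Phi_t\le1$ throughout with probability at least $1-\delta$, and then bound the regret.

**One update.** Consider a duel with $\Phi_t\le1$. Let $\psi=\langle\theta-\hat\theta,v\rangle$. Since $\|v\|_{A^{-1}}=1$, we have $|\psi|\le1$. The projection does not increase the distance to $\theta$, and $v^\top A_+^{-1}v\le1$. Hence
$$e^{\mu/(4d)}\Phi_{t+1}\le\Phi_t+\mu\psi^2-2sG\psi+G^2 .$$
If $\Phi_{t+1}\ge1/2$, the left side is at least $\Phi_{t+1}+\mu/(8d)$. In that case
$$\Phi_{t+1}\le\Phi_t+U_t,\qquad\text{where}\quad U_t=G\Big(\frac{c\psi^2}2-2s\psi+G-\frac c{16d}\Big).\tag{4}$$
We define $U_t$ by this formula in every duel with $\Phi_t\le1$, and set $U_t=0$ in all other rounds.

**The drift.** Write $\chi=\lambda\omega$. We claim that
$$\psi\tanh(\chi\psi+\beta)\ge0.4\,c\psi^2-\frac{\gamma^2}{2\chi}.\tag{5}$$
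By monotonicity and concavity, $\tanh(\chi|\psi|/2)\ge c|\psi|\tanh(1/2)\ge0.4\,c|\psi|$. If $\chi|\psi|\ge\gamma$, then $\chi\psi+\beta$ has the sign of $\psi$ and magnitude at least $\chi|\psi|/2$, which gives (5). If $\chi|\psi|<\gamma$, removing $\beta$ changes the left side by at most $|\psi|\gamma/2\le\gamma^2/(2\chi)$, and (5) follows again.

The residual is $y=y_0+s\omega\psi$, so (1) gives $\mathbb E_t[sG]=\tanh(\chi\psi+\beta)\,\mathbb E_tG$. Since $|y|\le\bar B$, we have $G\le c/(64(d+k))$. The threshold for holding a duel ensures $c\chi\ge64d\gamma^2$. Combining these facts with (5),
$$\mathbb E_tU_t\le\mathbb E_tG\cdot\Big(-0.3\,c\psi^2+\frac c{64d}+\frac c{64d}-\frac c{16d}\Big)=-c\,\mathbb E_tG\cdot\Big(0.3\,\psi^2+\frac1{32d}\Big).$$
Moreover, $|U_t|\le G\,(2.5|\psi|+1/(16d))$ and $kG\le c/64$. Thus $k|U_t|\le1$ and
$$kU_t^2\le cG\Big(0.2\,\psi^2+\frac1{32d}\Big).$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E_te^{kU_t}\le1$.

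**Confidence.** Suppose that $\Phi$ first exceeds $1$ at time $t_1$. Let $t_0<t_1$ be the last earlier time with $\Phi_{t_0}\le1/2$. Then (4) applies to every duel in $[t_0,t_1)$, and the other rounds leave $\Phi$ unchanged. So $\sum_{t_0\le t<t_1}U_t>1/2$.

For each fixed starting time, Ville's inequality shows that the partial sums of $U_t$ ever exceed $1/2$ with probability at most $e^{-k/2}=\delta/T$. A union bound over starting times shows that, with probability at least $1-\delta$, $\Phi_t\le1$ for all $t$. We work on this event.

**Regret.** Let $a^\star$ be an optimal action in round $t$. By the choices of $b$ and $a$,
$$\langle\theta,z_{t,a^\star}-z_{t,a}\rangle\le\langle\hat\theta,z_{t,b}-z_{t,a}\rangle+2\omega\le2\omega .$$
The middle expression is nonnegative, so $\langle\hat\theta,z_{t,a}-z_{t,b}\rangle\le2\omega$ and hence $\langle\theta,z_{t,a}-z_{t,b}\rangle\le4\omega$.

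A round without a duel therefore costs at most
$$2\omega\le16\bar B(\sqrt d\,\gamma+8d\gamma^2)/\Lambda,$$
which gives the first term of the theorem. A duel costs at most $\min\{2,6\omega\}\le6\bar Bc$, because $\lambda\ge1/\bar B$.

Each duel increases $\log\det A$ by
$$\log(1+\mu)-\frac\mu4\ge\frac\mu2\ge\frac{c^2e^{-2\Lambda}}{256(d+k)}.$$
It increases $\operatorname{tr}A$ by at most $\mu/\omega^2\le\lambda^2\le\Lambda^2/4$. By the AM–GM inequality, the total increase of $\log\det A$ is at most $d\log(1+\Lambda^2T)$. Hence
$$\sum_{\text{duels}}c^2\le256\,e^{2\Lambda}\,d(d+k)\log(1+\Lambda^2T).$$
The Cauchy–Schwarz inequality now bounds $6\bar B\sum_{\text{duels}}c$ by the second term of the theorem. ∎
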